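# Sparse vector with a short secret

Claude

*Autonomous unpublished manuscript*

*Exact implementation and the optimal trade-off between memory and accuracy*

## Abstract

The sparse vector technique depends on a secret, the noisy threshold, and its usual privacy proof needs this secret to have infinite support. Ilvento showed that a clamped version is purely differentially private and can be implemented exactly. To be accurate on $k$ queries of sensitivity $\Delta$ with $c$ positive answers, that version needs $\Omega(c\Delta\log k/\varepsilon)$ secret values, and numbers with as many bits.

We give an exactly implementable, purely private mechanism whose secret takes at most $s$ values, for any $s\ge2$. It uses numbers of logarithmic length and has error $O\big(\frac{c\Delta\log k}{\varepsilon}(1+\frac{\log k}{s})\big)$. For every such $s$ and every $c\le k^{0.99}$, we prove that this is optimal up to a constant factor among all mechanisms with $s$ memory states, even those that update their state from the data. We also determine the optimal trade-off under $(\varepsilon,\delta)$-differential privacy for small $\delta$.

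## 1 Introduction

Sparse vector [7, 8] answers a long stream of threshold queries and spends privacy budget only on the positive answers. Its standard analysis shifts the threshold noise, and a distribution with finite support has no room for that shift at its boundary. The main theorem of Ilvento [12, Theorem 3.3] resolves this by simulating infinite-support noise with a clamped secret. It does not say how large the secret has to be, or what accuracy a given amount of memory allows.

We answer both questions. For $c\le k^{0.99}$ and $0\le\delta\le\varepsilon^22^{-c}/k$, the best error of an $(\varepsilon,\delta)$-private mechanism with $s\ge2$ states is

$$
\Theta\left(\frac{\Delta\log k}{\varepsilon}\left(c+\frac{\min\{c\log k,\ \log(1/\delta)\}}{s}\right)\right).\tag{1}
$$

The contributions are:

1. **A mechanism attaining (1)** (Theorem 3.3). As in [12], it is exact and private for arbitrarily many adaptive queries. One secret bit suffices for pure privacy, and no bound on the query values is needed.
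2. **Exponentially shorter arithmetic** than in [12] (Section 4).
3. **A matching lower bound** for all $s$-state mechanisms (Theorems 5.7 and 5.8). In particular, the optimal pure-privacy error $\Theta(c\Delta\log k/\varepsilon)$ takes $\log\log k\pm O(1)$ secret bits, whatever $c$, $\Delta$ and $\varepsilon$ are.

## 2 Preliminaries

### Differential privacy and finite-state mechanisms

Logarithms are base 2, and $0<\varepsilon\le1$ throughout. Queries are integer-valued with sensitivity at most an integer $\Delta\ge1$, and all thresholds are zero. This is the setting of [12], measured in units of its granularity.

**Definition 2.1.** A mechanism is **$(\varepsilon,\delta)$-DP** if $\Pr[O\mid D]\le e^\varepsilon\Pr[O\mid D']+\delta$ for every adaptive analyst, all adjacent databases $D,D'$ and every set $O$ of transcripts. The case $\delta=0$ is *pure* DP.

**Definition 2.2.** An **$s$-state mechanism with cutoff $c$** has an initial distribution $\pi$ on $s$ states. For each $a\in\{1,\dots,c\}$ and $x\in\mathbb Z$, it has nonnegative $s\times s$ matrices $M_a^\perp(x)$ and $M_a^\top(x)$ whose sum is stochastic.

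The mechanism is in *phase* $a$ once it has output $\top$ exactly $a-1$ times. In that phase and in state $\sigma$, it reads the next value $x=q_i(D)$. With probability $M_a^o(x)(\sigma,\sigma')$ it outputs $o\in\{\perp,\top\}$ and moves to $\sigma'$. It halts at the $c$-th $\top$.

Thus $s$ counts everything kept between queries except the public number of positive answers. Computation and fresh randomness within a step are unrestricted.

**Definition 2.3.** A mechanism has **error $\alpha\in\mathbb N$ at $(k,\beta)$** if the following holds on every stream of at most $k$ queries. With probability at least $1-\beta$, until it halts, it answers $\perp$ to all values $\le-\alpha$ and $\top$ to all values $\ge\alpha$.

Any two value streams of equal length at $\ell_\infty$ distance at most $\Delta$ arise from a single query stream on two adjacent databases. By group privacy, streams $x,x'$ at distance at most $g\Delta$ therefore satisfy

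$$
\Pr[O\mid x]\le e^{g\varepsilon}\big(\Pr[O\mid x']+\delta/\varepsilon\big).\tag{2}
$$

### Sparse vector and its secret

Textbook sparse vector has error $O(c\Delta\log(k/\beta)/\varepsilon)$ [8]. Its privacy proof aligns the threshold $\rho$ on one database with $\rho+\Delta$ on the other [14, 5]. Ilvento [12] keeps this alignment, so her secret ranges over a fine grid.

At the other extreme, Hardt and Rothblum [10] and Cohen and Lyu [3] use no secret. They obtain approximate DP and pay for about $\log(1/\delta)$ extra positive answers. For a bounded number of queries, mixing such a mechanism with data-independent output, as in Balcer and Vadhan [1], gives pure DP with one secret bit. So the upper bounds at the two ends of (1) were essentially known. Our mechanism interpolates between them. Its secret can be seen as a coarse version of the hidden "pass probability" of Cohen et al. [4], with a last value that plays the role of the mixture in [1].

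Space lower bounds for other private streaming problems appear in [6, 9] and use different techniques. We use the matrix-tree theorem to write an automaton's behavior as a rational function of its input distribution. That idea goes back to Leighton and Rivest [13].

**Fact 2.4** (Forest formulas [2, 15]). *Let $T$ be a finite substochastic matrix, viewed as a weighted digraph in which each row's missing mass goes to a sink $\partial$. A forest with a given root set chooses one outgoing edge at each non-root vertex and has no cycle. Its weight is the product of its edge weights.*

*Then $\det(I-T)$ is the total weight of the forests rooted at $\{\partial\}$. If this is nonzero, $\det(I-T)\cdot(I-T)^{-1}(x,y)$ is the total weight of the forests rooted at $\{\partial,y\}$ in which $x$ lies in the tree of $y$.*

## 3 Short-Secret Sparse Vector

Assume $s\ge2$ or $\delta>0$. Treating division by zero as $\infty$, set

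$$
n=\lceil\log(2k/\beta)\rceil,\qquad h=\min\left\{\Big\lceil\frac{4n}{s-1}\Big\rceil,\Big\lceil\frac{\log(4/\delta)}{cs}\Big\rceil\right\},\qquad r=\lceil4n/h\rceil .
$$

Let $b$ be the least power of two with $b\ge17ch\Delta/\varepsilon$. The construction has two ingredients.

**Widely spaced thresholds.** For $0\le j\le r$, define

$$
y_j(x)=\max\big\{\min\{x/b,\,2n\}+n-jh,\ -n\big\}-j.
$$

Each $y_j$ is $(1/b)$-Lipschitz, and

$$
1\le y_j(x)-y_{j+1}(x)\le h+1.\tag{3}
$$

Since $rh\ge4n$, the last function $y_r$ is constant.

**A dyadic response curve.** Let $E(y)=2^{\lfloor y\rfloor}(1+y-\lfloor y\rfloor)$ be the piecewise linear interpolation of $2^y$. Put $\varphi(y)=E(y)/2$ for $y\le0$, and $\varphi(y)=1-E(-y)/2$ for $y\ge0$.

> **Algorithm 1: Short-Secret Sparse Vector**
>
> *Inputs:* a database $D$ and queries $q_1,q_2,\dots$ *Outputs:* a stream of answers in $\{\perp,\top\}$.
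>
> 1. Draw $\rho\in\{0,\dots,\min\{r,s-1\}\}$ with $\Pr[\rho\ge j]=2^{-chj}$ for each $j$ in this range.
> 2. For each query $q_i$, output $\top$ with probability $\varphi(y_\rho(q_i(D)))$, and otherwise output $\perp$.
> 3. Halt after the $c$-th $\top$.

### Proof of Privacy

Consecutive thresholds are much more than $\Delta$ apart, so they cannot be aligned. We show instead that a secret value under which a transcript is very sensitive to the data contributes much less to that transcript than the next value does.

We start with a calculation, proved in the Appendix. Let $\psi=-\ln(1-\varphi)$ and $\omega(y)=2^{\min\{\lfloor y\rfloor,0\}}$.

**Lemma 3.1.** *Away from the integers, $0\le(\ln\varphi)'\le1$ and $\omega/2\le\psi'\le\omega$. For every $y$, $\psi(y)-\psi(y-1)\ge\omega(y)/4$.*

Let $\pi_0,\dots,\pi_r$ be the law of $\rho$ when the cap $s-1$ is removed. Note that $\pi_j\le2^{ch}\pi_{j+1}$.

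**Lemma 3.2.** *Fix disjoint finite sets $\mathbf I_\top,\mathbf I_\perp$ with $|\mathbf I_\top|\le c$, and let*

$$
T_j(x)=\pi_j\prod_{i\in\mathbf I_\top}\varphi(y_j(x_i))\prod_{i\in\mathbf I_\perp}e^{-\psi(y_j(x_i))},\qquad P(x)=\sum_{j=0}^rT_j(x).
$$

*If $\|x-x'\|_\infty\le\Delta$, then $P(x)\le e^\varepsilon P(x')$.*

*Proof.* Move linearly from $x$ to $x'$ in unit time, and let dots denote time derivatives. These exist at all but finitely many times. Put $Z_j=\sum_{i\in\mathbf I_\perp}\omega(y_j(x_i))$. We have $\dot T_r=0$, and for $j<r$ Lemma 3.1 gives

$$
|\dot T_j|\le\frac\Delta b(c+Z_j)T_j .
$$

By (3) and Lemma 3.1,

$$
\ln\frac{T_{j+1}}{T_j}\ge-ch\ln2-c(h+1)+\frac{Z_j}4\ge-3ch+\frac{Z_j}4 .
$$

Since $\ln t\le t-1$, it follows that $Z_jT_j\le12chT_j+4(T_{j+1}-T_j)$. The last term telescopes, so $\sum_{j<r}Z_jT_j\le(12ch+4)P$. Therefore

$$
|\dot P|\le\frac\Delta b(c+12ch+4)P\le\varepsilon P,
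$$

and integrating proves the lemma. □

**Theorem 3.3.** *Algorithm 1 is an $s$-state mechanism and is $(\varepsilon,\delta)$-DP for any number of adaptive queries. Its error at $(k,\beta)$ is at most*

$$
2nb\le\frac{68\Delta n}{\varepsilon}\left(c+\min\Big\{\frac{4cn}{s-1},\frac{\log(4/\delta)}s\Big\}\right).
$$

*Proof.* **Part 1: privacy.** Fix the analyst's coins. A transcript then determines its queries, and without the cap $s-1$ its probability is $P\big((q_i(D))_i\big)$. So the uncapped mechanism is $(\varepsilon,0)$-DP by Lemma 3.2.

If $h=\lceil4n/(s-1)\rceil$, then $r\le s-1$ and the cap has no effect. Otherwise the cap changes $\rho$ with probability at most $2^{-chs}\le\delta/4$. This adds at most $(1+e^\varepsilon)\delta/4\le\delta$ to the privacy inequality.

**Part 2: accuracy.** If $x\le-2nb$, then $y_\rho(x)\le-n$. If $x\ge2nb$ and $\rho h<n$, then $y_\rho(x)\ge3n-\rho h-\rho\ge n$. In both cases the answer is wrong with probability at most $2^{-n-1}$, conditionally on $\rho$ and the past. Also $\Pr[\rho h\ge n]\le2^{-n}$. The total failure probability is at most $(1+k/2)2^{-n}\le\beta$. □

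**Caveat.** We have not optimized constants, here or in the lower bound.

## 4 Implementation Details

To sample $\rho$, draw $\min\{r,s-1\}$ groups of $ch$ fair bits and count the leading all-zero groups.

The number $y_\rho(x)$ is a multiple of $1/b$ in $[-5n,3n]$, so $\varphi(y_\rho(x))$ is a multiple of $2^{-5n-1}/b$. Each answer is therefore sampled exactly by one comparison against $5n+1+\log b$ fair bits. Clamping $x$ to $[-2nb,2nb]$ does not change $y_\rho(x)$. After this clamp, a query takes a fixed number of operations on integers with

$$
O\big(\log(k/\beta)+\log(c\Delta/\varepsilon)\big)
$$

bits when $s\ge2$. There is no rejection sampling, and $\varepsilon$ need not have a special form. Non-integer query values can be rounded down, which preserves the integer sensitivity bound.

For comparison, Algorithm 2 of [12] with clamping width $w$ answers $\top$ to any query with probability at least $B^w/2$, where $B=2^{-\Theta(\varepsilon/c\Delta)}$ is dyadic. Accuracy on $k$ queries forces $w=\Omega(c\Delta\log k/\varepsilon)$. Its secret then has at least $2w+1$ possible values, and the exact weight $B^w$ has at least $w$ binary places.

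## 5 A Matching Lower Bound

Let $K$ be an integer larger than a suitable absolute constant, and let $k=c2^K$. Fix an $s$-state mechanism with cutoff $c$ and error $\alpha$ at $(k,1/2)$. We assume $(\varepsilon,\delta)$-DP only for nonadaptive streams of length at most $k$.

**The ladder.** Put $n_0=\lfloor K/20\rfloor$ and $g=\lceil2\alpha/(n_0\Delta)\rceil$. For $0\le i\le n_0$, *rung* $i$ is the value $-\alpha+ig\Delta$. The correct answer is $\perp$ at rung $0$ and $\top$ at rung $n_0$.

Define $L$ by $2^L=e^{g\varepsilon}$. By (2), $L$ is the privacy cost in bits of moving every query by at most one rung. Since $\varepsilon\le1$,

$$
\alpha\ge\frac{n_0\Delta}{3\varepsilon}(L-2).\tag{4}
$$

The first term of (1) does not depend on memory. We prove it in the Appendix.

**Lemma 5.1.** *If $\delta\le\varepsilon2^{-\max\{c,K\}}$, then $\alpha=\Omega(cK\Delta/\varepsilon)$.*

For the second term we show that $L=\Omega(cK/s)$. Each phase receives $m\approx K/s$ random blocks of decreasing length, followed by one top-rung query called the *probe*. The argument has three steps.

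1. With $s$ states, the density of high queries in a block can be raised from negligible to constant in $O(s)$ jumps.
2. Privacy lets us make these jumps cheaply in all but $O(L)$ blocks. The mechanism still has a fair chance of answering $\top$ exactly at the probes.
3. This is impossible if most blocks are dense, because the mechanism cannot tell the probe from earlier high queries.

The remaining sparse blocks could warn the mechanism that the probe is near. To prevent this, dense blocks contain occasional *decoy* copies of sparser ones.

Until Theorem 5.7, assume $\delta\le\varepsilon2^{-cK}$ and set

$$
m=\Big\lfloor\frac K{200s}\Big\rfloor,\quad N=2^{100s},\quad\theta=1-\frac1N,\quad p=K^{-4},\quad z_\ell=2^{\ell-K}\ \ (0\le\ell\le K).
$$

Assume also that $m\ge1$. Then $K/400\le sm\le K/200$ and $N^m\le2^{K/2}$.

### Blocks with decoys

A *slot with odds $z>0$* is one query at a random rung $J$, where $\Pr[J\ge i]=2^{1-i}z/(1+z)$ for $1\le i\le n_0$.

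**Definition 5.2.** For a *level* $\ell\in\{0,\dots,K\}$ and odds $z$, define random words recursively, with all pieces independent.

- $\mathsf V_0(\ell,z)$ is a slot with odds $z$.
- $\mathsf U_i(\ell,z)$ is a decoy $\mathsf V_i(\lambda,z_\lambda)$ with probability $p$ for each $\lambda\in\{0,\dots,\ell-1\}$. With the remaining probability $1-\ell p$, it is $\mathsf V_i(\ell,z)$.
- $\mathsf P_i(\ell,z)$ is a concatenation of $t$ copies of $\mathsf U_i(\ell,z)$, where $t\ge0$ has probability $\theta^t/N$.
- $\mathsf V_{i+1}(\ell,z)=\mathsf P_i(\ell,z)\,\mathsf U_i(\ell,z)$.

The **block of height $j$** is $\mathsf R_j=\mathsf P_{j-1}\cdots\mathsf P_0\mathsf V_0$, with all pieces at $(\ell,z)$.

Three properties follow by induction on the height.

- **(A)** For all $(\ell,z)$, the lengths of $\mathsf V_j,\mathsf U_j,\mathsf R_j$ are geometric on $\{1,2,\dots\}$ with mean $N^j$.
- **(B)** Each word has the same law at $(\ell+1,z_\ell)$ as at $(\ell,z_\ell)$. Indeed, the new decoy has the same law as the word it replaces.
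- **(C)** The words at $(\ell,z)$ and $(\ell,z/2)$ can be coupled to have equal length and to differ by at most one rung everywhere. Use the same structural choices and couple the slots by quantiles. This works because halving $z$ lowers $z/(1+z)$ by a factor of at most two.

In a fixed phase $a$, the *matrix* of a random word is the expected product of $M_a^\perp(x)$ along it. We write these matrices in italics, and compare matrices and vectors entrywise. With $G_i=(I-\theta U_i)^{-1}$,

$$
V_0=\frac{A+zB}{1+z},\qquad V_{i+1}=\frac{G_iU_i}N,\qquad R_j=N^{-j}G_{j-1}\cdots G_0V_0,
$$

where $A$ and $B$ are substochastic and do not depend on $(\ell,z)$.

**Lemma 5.3.** *Fix a phase and $1\le j\le m$. Then $R_j(\ell,z)=X_\ell(z)/Y_\ell(z)$, where the scalar $Y_\ell\ne0$ and the entries of $X_\ell$ are polynomials of degree at most $s$ with nonnegative coefficients. Moreover:*

1. *$Y_{\ell+1}(z_\ell)=Y_\ell(z_\ell)$.*
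2. *For $\ell\le\ell'$ and $z>0$, we have $X_{\ell'}(z)\ge(1-K^{-2})X_\ell(z)$ and $Y_{\ell'}(z)\ge(1-K^{-2})Y_\ell(z)$.*

*Proof.* Form a substochastic matrix $T$ on groups $\mathrm{in}_{-1},\dots,\mathrm{in}_{j-1}$ and $\mathrm{out}_0,\dots,\mathrm{out}_{j-1}$, each a copy of the $s$ states. For $0\le i<j$, its nonzero blocks are as follows.

| Transition | Matrix |
|---|---|
| $\mathrm{in}_{-1}\to\mathrm{out}_0$ | $(A+zB)/(1+z)$ |
| $\mathrm{in}_i\to\mathrm{in}_{i-1}$ | $(1-\ell p)I$ |
| $\mathrm{in}_i\to\mathrm{out}_i$ | $p\sum_{\lambda<\ell}V_i(\lambda,z_\lambda)$ |
| $\mathrm{out}_i\to\mathrm{in}_i$ | $\theta I$ |
| $\mathrm{out}_i\to\mathrm{out}_{i+1}$, if $i<j-1$ | $(1-\theta)I$ |

By induction, the first-passage matrix from $\mathrm{in}_{i-1}$ to $\mathrm{out}_i$ is $V_i$, and the one from $\mathrm{in}_i$ to $\mathrm{out}_i$ is $U_i$.

Perform block Gaussian elimination on $I-T$ in the order $\mathrm{in}_{-1},\mathrm{in}_0,\mathrm{out}_0,\mathrm{in}_1,\mathrm{out}_1,\dots$. Each pivot is $I$ minus the matrix of returns through groups already eliminated. So the pivot is $I$ at $\mathrm{in}_i$ and $I-\theta U_i$ at $\mathrm{out}_i$. Define

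$$
Y_\ell(z)=(1+z)^s\det(I-T)=(1+z)^s\prod_{i<j}\det(I-\theta U_i)\ne0 .
$$

Item 1 now follows from (B).

Starting at $\mathrm{in}_i$, the matrix of expected visits to $\mathrm{in}_i$ before reaching $\mathrm{out}_{i+1}$ or the sink is $\sum_t(\theta U_i)^t=G_i$. Each visit continues to $\mathrm{in}_{i-1}$ with probability $1-\ell p$. Hence the $(\mathrm{in}_{j-1},\mathrm{in}_{-1})$ block of $(I-T)^{-1}$ is $\Gamma=(1-\ell p)^jG_{j-1}\cdots G_0$, and

$$
X_\ell:=Y_\ell R_j=\big(N(1-\ell p)\big)^{-j}(1+z)^s\det(I-T)\,\Gamma\,V_0 .
$$

Apply Fact 2.4. The only edges that depend on $z$ leave $\mathrm{in}_{-1}$. Each of them, including those to the sink, has weight $(a_0+a_1z)/(1+z)$ with $a_0,a_1\ge0$. Every term of $\det(I-T)$ has exactly $s$ such factors. So does every term of $\det(I-T)\Gamma V_0$, with $s-1$ from the forest and one from $V_0$. This gives the polynomial form.

When $\ell$ increases, the prefactor of $X_\ell$ increases. The only edges that lose weight are $\mathrm{in}_i\to\mathrm{in}_{i-1}$, and each keeps at least a $1-Kp$ fraction. A forest contains at most $sm$ of them, and $(1-Kp)^{sm}\ge1-K^{-2}$. This proves item 2. □

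### Raising the density

For a fixed phase and height, put

$$
\mu_\ell=\log\frac{Y_\ell(z_\ell)}{Y_\ell(z_\ell/2)}\in[0,s].
$$

The *rank* $d_\ell\in\{0,\dots,s\}$ is the least integer $d$ with $2^{\mu_\ell-d}\le4/3$. For $\ell<K$, let $\ell^+$ be the first later level of larger rank, or $K$ if there is none.

**Lemma 5.4.** *Let $\ell<K$, and let $u,u'$ be nonnegative row and column vectors. Suppose $f(z)=uX_\ell(z)u'$ is nonzero and $z_\ell f'(z_\ell)/f(z_\ell)\ge\mu_\ell-1/4$. Then*

$$
uR_j(\ell^+,z_{\ell^+})u'\ \ge\ 2^{-7-(d_{\ell^+}-d_\ell)_+}\;uR_j(\ell,z_\ell)u' .
$$

*Proof.* Write $d=d_\ell$, $y=2^{\ell^+-\ell}\ge2$ and $\zeta=K^{-2}$.

**Part 1: the numerator.** Pick a monomial of $f$ with probability proportional to its value at $z_\ell$, and let $J$ be its degree. Minimality of $d$ gives $\mu_\ell>d-\log(3/2)$. So the hypothesis implies $\mathbb E J-d+1>1/7$. Since $y^t\ge t+1$ for all integers $t$,

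$$
f(z_{\ell^+})=f(z_\ell)\,y^d\,\mathbb E\,y^{J-d}\ge f(z_\ell)y^d/7 .
$$

By Lemma 5.3, $uX_{\ell^+}(z_{\ell^+})u'\ge(1-\zeta)f(z_\ell)y^d/7$.

**Part 2: the denominator.** Put $\xi_i=2^{\mu_i-d}-1$. Every integer $t$ satisfies $2^t\ge3-2\cdot2^{-t}$. Average this over the monomials of $Y_i$ at $z_i$, with $t$ equal to the degree minus $d$. Together with Lemma 5.3, this gives

$$
1+\xi_{i+1}\ge(1-\zeta)\frac{2^{-d}Y_i(2z_i)}{Y_i(z_i)}\ge(1-\zeta)\Big(3-\frac2{1+\xi_i}\Big).
$$

For $0\le\xi_i\le1/3$, the right side is at least $1+\frac32\xi_i-\frac32\zeta$. Every $i$ with $\ell<i<\ell^+$ has $\xi_i\le1/3$, and therefore $(\xi_i)_+\le\frac23(\xi_{i+1})_++\zeta$.

Let $\Sigma$ be the sum of $(\xi_i)_+$ over these $i$. Bounding its last term by $1/3$ and the others by the recurrence gives $\Sigma\le\frac13+\frac23\Sigma+K\zeta$. So $\Sigma\le2$. By item 1 of Lemma 5.3,

$$
\frac{Y_{\ell^+}(z_{\ell^+})}{Y_\ell(z_\ell)}=y^d\prod_{i=\ell+1}^{\ell^+}(1+\xi_i)\le y^d\cdot e^2\cdot\tfrac43\cdot2^{(d_{\ell^+}-d)_+}.
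$$

Dividing the two bounds completes the proof, since $7\cdot\frac43e^2/(1-\zeta)<2^7$. □

A *setting* assigns a level $\ell_{a,j}$ to each phase $a\le c$ and height $1\le j\le m$. It defines a random stream whose $a$-th part consists of independent blocks $\mathsf R_j(\ell_{a,j},z_{\ell_{a,j}})$, for $j=m,\dots,1$, followed by a probe. A block is *finished* if its level is $K$.

Let $F$ be the probability that the mechanism answers $\top$ exactly at the $c$ probes:

$$
F=\pi\prod_{a=1}^c\Big(R_m^{(a)}\cdots R_1^{(a)}\,M_a^\top(\text{rung }n_0)\Big)\mathbf 1 .\tag{5}
$$

**Lemma 5.5.** *Some setting has at most $4(L+2)$ unfinished blocks and $F\ge2^{-18scm}$.*

*Proof.* By (A) and a Chernoff bound, whatever the levels and odds, the stream is longer than $k$ with probability at most

$$
\Pr[\mathrm{Bin}(k-c,2^{-K/2})<cm]\le\exp(-c2^{K/2}/16)\le2^{-cK}.
$$

Start with all levels at zero. By Jensen's inequality, all slots are at rung $0$ with probability at least $(1+2^{-K})^{-cm2^{K/2}}\ge2^{-c}$. Accuracy then gives $F\ge(2^{-c}-2^{-cK})/2\ge2^{-3c}$.

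We repeatedly move one block from $\ell$ to $\ell^+$ using Lemma 5.4. A block moves at most $s+1$ times, and its rank increases total at most $s$. So it lowers $\log F$ by at most $8s+7\le15s$ overall. Throughout the process, then,

$$
F\ge2^{-18scm}\ge2^{-cK}.
$$

It remains to find a legal move whenever the set $S$ of unfinished blocks has $|S|>4(L+2)$. Let $F'$ be the value of (5) after halving the odds of every block in $S$, with levels unchanged. By (C) and (2),

$$
F'\le2^L(F+\delta/\varepsilon)+2^{-cK}\le2^{L+2}F .
$$

Regard the odds of the $cm$ blocks as separate variables. Then (5) is a polynomial with nonnegative coefficients, divided by the product of the blocks' denominators $Y$. Pick a monomial of this polynomial with probability proportional to its current value. Let $J_\nu$ be its degree in the variable of block $\nu$, and let $\mu(\nu)$ be that block's current $\mu_\ell$. By Jensen's inequality,

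$$
F'/F=\mathbb E\,2^{\sum_{\nu\in S}(\mu(\nu)-J_\nu)}\ge2^{\sum_{\nu\in S}(\mu(\nu)-\mathbb EJ_\nu)} .
$$

Hence some $\nu\in S$ has $\mathbb EJ_\nu\ge\mu(\nu)-1/4$. This is the hypothesis of Lemma 5.4, with $u$ and $u'$ the factors of (5) before and after that block. □

### The probe cannot be recognized

**Lemma 5.6.** *If a phase has at most $m/4$ unfinished blocks, every row sum of its factor in (5) is at most $2^{-40sm}$.*

*Proof.* Let $\tau=M_a^\top(\text{rung }n_0)\mathbf 1$, and write $R_j[\ell]=R_j(\ell,z_\ell)$. The sum of row $\sigma_m$ consists of $s^m$ path weights

$$
\prod_{j=1}^mR_j[\ell_j](\sigma_j,\sigma_{j-1})\cdot\tau(\sigma_0).
$$

We bound each path weight separately.

**Part 1: erasing loops.** If blocks $j>j'$ end in the same state, deleting blocks $j-1,\dots,j'$ leaves a valid path through the remaining matrices. Its weight is no smaller, because all entries are at most one.

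First apply this deletion, for as long as possible, to pairs of kept *finished* blocks. At most $s$ finished blocks remain, and each maximal deleted stretch directly follows one of them.

Next apply it to pairs of kept *unfinished* blocks with no kept finished block between them. Nothing between such a pair was deleted in the first stage, so this stage removes only unfinished blocks. It leaves at most $s$ blocks in each of at most $s+1$ runs.

The number $t$ of kept unfinished blocks is thus at most $\min\{m,s(s+1)\}$. So $t^3\le2(sm)^2\le K^2$.

For a kept index $j$, let $j^-$ be the next smaller kept index, or $0$ if there is none. Every originally finished index lies in $(j^-,j]$ for some kept finished $j$. Therefore

$$
\sum_{j\text{ kept and finished}}(j-j^-)\ge3m/4.\tag{6}
$$

**Part 2: one block at a time.** From now on $U_i,V_i,G_i$ are taken at level $K$ with odds $1$. Let $v_i=\mathbf 1-V_i\mathbf 1$, the probability of a $\top$ during $\mathsf V_i$ from each starting state. Let $w_i=(I+U_i)v_i\le2\cdot\mathbf 1$.

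A slot with odds $1$ is at the top rung with probability $2^{-n_0}$, so $\tau\le2^{n_0}w_0$. Also $v_{i+1}=G_i(\mathbf 1-U_i\mathbf 1)\ge(1-Kp)G_iv_i$. As $(1-Kp)^m\ge1/2$, for $i<j\le m$ we get

$$
G_{j-1}\cdots G_iv_i\le2v_j.\tag{7}
$$

At every level, a copy of $\mathsf U_i$ is a non-decoy with probability at least $1-Kp$. Unrolling Definition 5.2 thus gives $R_i[\ell]\le2V_i(\ell,z_\ell)$. Consequently $R_i[K]\le4U_i$, and the decoys give $R_i[\ell]\le(2/p)U_i$ for $\ell<K$. Finally, the series for $G_i$ shows that

$$
I\le G_i,\qquad I+U_i\le2G_i,\qquad G_iU_i\le2G_i .
$$

For a finished block $j$ and any $i<j$, these facts and (7) yield

$$
R_j[K]w_i=N^{i-j}G_{j-1}\cdots G_iR_i[K](I+U_i)v_i\le48N^{i-j}w_j .
$$

For an unfinished block $j$ and any $i<j$, we have $w_i\le2G_iv_i\le4v_j$, so

$$
R_j[\ell_j]w_i\le(8/p)U_jv_j\le(8/p)w_j .
$$

**Part 3: combining the bounds.** Apply the last two inequalities to the kept blocks from right to left, with $i=j^-$. Use (6) and sum over paths. The row sum is at most

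$$
(48s)^m\cdot N^{-3m/4}\cdot2^{n_0}\cdot2(8K^4)^{K^{2/3}} .
$$

Since $sm\ge K/400$ and $K$ is large, the four factors are at most $2^{6sm}$, $2^{-75sm}$, $2^{20sm}$ and $2^{sm}$. □

These lemmas give the lower bound and then the full trade-off.

**Theorem 5.7.** *Let $K$ be a sufficiently large integer, $k\ge c2^K$ and $\delta\le\varepsilon2^{-cK}$. For every $s\ge1$, an $(\varepsilon,\delta)$-DP $s$-state mechanism with cutoff $c$ and error $\alpha$ at $(k,1/2)$ satisfies*

$$
\alpha=\Omega\left(\frac{c\Delta K}\varepsilon\Big(1+\frac Ks\Big)\right).
$$

*Proof.* We may assume $k=c2^K$. If $m<256$, then $K/s=O(1)$ and Lemma 5.1 suffices.

Otherwise, take the setting of Lemma 5.5. If it had at most $cm/8$ unfinished blocks, at least $c/2$ phases would satisfy Lemma 5.6. The other factors in (5) are substochastic, so $F\le2^{-20scm}$, a contradiction.

Hence $4(L+2)>cm/8$, and $L-2\ge cm/64$. By (4), $\alpha=\Omega(c\Delta K^2/(\varepsilon s))$, which is the claim because $K\ge s$ in this case. □

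**Theorem 5.8.** *Let $k$ be sufficiently large, $1\le c\le k^{0.99}$, $s\ge2$, $1/k\le\beta\le1/2$ and $0\le\delta\le\varepsilon^22^{-c}/k$. The least error at $(k,\beta)$ of an $(\varepsilon,\delta)$-DP $s$-state mechanism with cutoff $c$ is given by (1), with absolute constants. Algorithm 1 attains it.*

*Proof.* The upper bound is Theorem 3.3, since $n=O(\log k)$.

For the lower bound, take $K=\lfloor\log(k/c)\rfloor=\Theta(\log k)$. Lemma 5.1 gives the first term of (1).

For the second term, halt the mechanism after $c'=\min\{c,\lfloor\log(\varepsilon/\delta)/K\rfloor\}\ge1$ positive answers. This preserves privacy, accuracy and the number of states. Theorem 5.7 gives $\alpha=\Omega(c'\Delta K^2/(\varepsilon s))$. Since $\delta\le\varepsilon^2$, we have $c'K\ge\frac14\min\{cK,\log(1/\delta)\}$. □

## 6 Discussion

**What the secret buys.** Under pure DP, the optimal error with one secret bit is $\Theta(c\Delta\log^2k/\varepsilon)$. It falls in proportion to $1/s$ until $s$ is about $\log k$, and then stops improving. Under approximate DP, a secret with $s$ values divides the $\log(1/\delta)$ overhead of [10, 3] by $s$. In both cases, updating the secret from the data gains at most a constant factor over drawing it once.

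**What counts as memory.** Our lower bound charges for everything retained except the number of positive answers. It does not cover mechanisms that are given the index of the current query for free, or that can re-evaluate earlier queries. The proof uses the absence of a clock in both Lemma 5.3 and Lemma 5.6.

**Larger $\delta$.** We make no optimality claim outside the range of Theorem 5.8. When $c$ is large compared with $\log(1/\delta)$, mechanisms with no secret already match the textbook approximate-DP guarantee [3].

## 7 Summary

Exact, purely private sparse vector needs only one secret bit and arithmetic of logarithmic length. We determined its optimal error for every number of states, for up to $k^{0.99}$ positive answers, and through the transition from pure to approximate privacy. A single mechanism is optimal throughout this range. It draws one of a few widely spaced thresholds and never changes it.

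## A Additional Proofs

**Proof of Lemma 3.1.** Away from the integers, $E'/E=1/(1+y-\lfloor y\rfloor)\in[1/2,1]$.

For $y<0$, we have $(\ln\varphi)'=E'/E$. Also $\varphi'=\omega/2$ and $1-\varphi\in[1/2,1]$, so $\psi'=\varphi'/(1-\varphi)\in[\omega/2,\omega]$.

For $y>0$, we have $\omega=1$ and $\psi'(y)=E'(-y)/E(-y)\in[1/2,1]$. Since $\varphi\ge1-\varphi$, also $0\le(\ln\varphi)'\le\psi'\le1$.

Finally, $\omega\ge\omega(y)/2$ on $[y-1,y]$. Integrating $\psi'\ge\omega/2$ over this interval gives the last claim. □

**Proof of Lemma 5.1.** For small $c$ we use a packing argument [11]. For large $c$ we use a correlation argument in the spirit of [16].

*Case $c\le20$.* Consider the stream of $2^K$ values equal to $-\alpha$. Some position receives the first $\top$ with probability at most $2^{-K}$. Raising that position to $\alpha$ makes the probability at least $1/2$. By (2), $1/2\le e^{\varepsilon\lceil2\alpha/\Delta\rceil}2^{1-K}$, so $\alpha=\Omega(K\Delta/\varepsilon)$.

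*Case $c>20$.* Draw a stream $x$ of $k$ independent rungs, where rung $i$ has probability proportional to $16^{-i}$. The top rung has probability at least $2^{-K/5-1}$, so it occurs at least $c$ times with probability at least $1/2$. By accuracy, with probability at least $1/4$ there are $c$ positive answers, none at rung $0$.

Hence we can fix a parity such that, with probability at least $1/8$, at least $c/2$ positive answers fall on nonzero rungs of that parity. Call the positions of all such rungs *marked*. Obtain $x'$ by lowering each marked position by one rung.

Given $x'$, the positions are marked independently, each with probability at most $1/16$. The mechanism's run on $x'$ is conditionally independent of the marks. So at least $c/2$ of its positive answers are marked with probability at most $2^c16^{-c/2}=2^{-c}$.

Apply (2) for each $x$ and average. This gives $1/8\le2^L(2^{-c}+\delta/\varepsilon)\le2^{L+1-c}$. Thus $L\ge c-4$, and (4) completes the proof. □
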